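# Cluster Recovery with a Large Geodesic Margin Is a Girth Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact recovery of $(\beta,\gamma)$-convex clusterings when the geodesic margin $\gamma$ is large. Bressan, Cesa-Bianchi, Lattanzi and Paudice introduced these clusterings for $\gamma\le 1$. They recover $k$ clusters on $n$ points with $O(k^2\log n)$ same-cluster queries, plus a term exponential in the dimension. We determine the query complexity for every $\gamma\ge1$. Let $\mathrm{ex}(k,g)$ be the largest number of edges in a $k$-vertex graph with no cycle of length at most $g$. Once $n$ exceeds a polynomial in $k$, the optimal number of queries is
$$\Theta\Big(\mathrm{ex}(k,\gamma+2)\log n+\mathrm{ex}\big(k,\tfrac45(\gamma+2)\big)\Big),$$
and the coefficient of $\log_2 n$ is exactly $\mathrm{ex}(k,\gamma+2)$. Erdős's girth conjecture is therefore equivalent to a statement about cluster recovery. Our algorithm is deterministic, runs in polynomial time, and needs neither bounded dimension nor the triangle inequality. We also show that the savings require a common scale: when clusters may have different radii, the coefficient is $\binom k2$ however large the margin.

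## 1 Introduction

We consider exact cluster recovery in the model of Ashtiani et al. (2016). A set $X$ of $n$ points has a hidden partition into $k$ clusters. An algorithm must find it through same-cluster queries (SCQ), each of which tells whether two chosen points share a cluster.

Bressan et al. (2021a) showed that logarithmically many queries suffice for clusters that need not be convex in any Euclidean sense. Join two points when their distance is at most $\varepsilon$. Their main requirement is a *geodesic margin* in the resulting graph: a simple path between two points of a cluster must stay in the cluster if its length is within a factor $1+\gamma$ of the shortest. Together with connectedness and a separation parameter $\beta$, this defines $(\beta,\gamma)$-convexity. Given one seed point per cluster, their query bound is $O(k^2\log n+k^2(6/\beta\gamma)^{\mathrm{dens}(X)})$, where $\mathrm{dens}(X)$ is the density dimension.

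That work takes $\gamma\le1$ and measures the price of a small margin. The definition makes sense for every $\gamma$, however. A large margin says that clusters may touch, but that leaving a cluster and coming back is always a long detour. We ask: *what does a large margin buy?*

The known bound gives no hint, since its term $k^2\log n$ does not involve $\gamma$. No margin can remove the $\log n$, because a path cut in two satisfies all of them. We show that the margin governs the dependence on $k$, through a classical function of extremal graph theory.

### Our contributions

Fix $\beta\in(0,1)$. Let $Q_\gamma(n,k)$ be the optimal worst-case number of SCQ queries for recovering a $(\beta,\gamma)$-convex $k$-clustering of at most $n$ points, given $\varepsilon$, $\gamma$ and the seeds. Let $\delta=\lfloor\gamma\rfloor+1-\gamma$, which is $1$ for integer margins.

**Theorem 1.** *For all $k\ge2$ and $\gamma\ge1$,*
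$$Q_\gamma(n,k)=\mathrm{ex}(k,\gamma+2)\log_2 n\pm O_{k,\gamma}(1).$$
*Moreover, for $n\ge(k/\delta)^c$,*
$$Q_\gamma(n,k)=\Theta\Big(\mathrm{ex}(k,\gamma+2)\log n+\mathrm{ex}\big(k,\tfrac45(\gamma+2)\big)\Big),$$
*where $c$ and the constants in $\Theta$ are absolute. The upper bounds are attained by a deterministic polynomial-time algorithm. The lower bounds also hold for randomized algorithms.*

Known estimates of $\mathrm{ex}$, recalled in Section 3, give the following orders.

| margin | order of $Q_\gamma(n,k)$ |
|---|---|
| $1\le\gamma<2$ | $k^2\log n$ |
| $2\le\gamma<3$ | $k^{3/2}\log n+k^2$ |
| $3\le\gamma<4$ | $k^{3/2}\log n$ |
| $4\le\gamma<5.5$ | $k^{4/3}\log n+k^{3/2}$ |
| $5.5\le\gamma<6$ | $k^{4/3}\log n$ |
| $\gamma\ge\log_2k$ | $k\log n$ |

For an integer $t\ge2$, the coefficient of $\log n$ at margin $2t-2$ has order $k^{1+1/t}$ if and only if Erdős's girth conjecture holds for $t$.

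The picture is also sharp in the original range of margins. For $\gamma<1$, in metrics of bounded dimension, we show that the coefficient is $\binom k2$. At $\gamma=1$ it drops to $\lfloor k^2/4\rfloor$, and the dependence on the dimension disappears.

The difficulty in Theorem 1 is that the graph recording which clusters touch need not have large girth. For instance, the $k$ singletons of a clique satisfy every margin. We show that only a high-girth subgraph of the contacts is expensive to find. A contact that closes a short cycle with known contacts lies in a short list of candidates, which we compute without queries. Contacts that are cheap to locate may still have to be confirmed, and this produces the second term.

Next, we examine the assumptions. The optimal coefficient can be attained without knowing $\gamma$. On the other hand, if each cluster may have its own radius, as in the general model of Bressan et al. (2021a), then the coefficient is $\binom k2$ for every $\gamma\ge1$.

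## 2 Related work

Logarithmic query bounds under Euclidean margins, and under generalizations of them, are given by Ashtiani et al. (2016) and Bressan et al. (2020, 2021b). The closest work to ours is Bressan et al. (2021a). From it we take the model, and the strategy of finding a cut edge by binary search and then discarding points by comparing distances. Its bound applies to larger margins by monotonicity, but does not improve with them. It also shows that for $\gamma<1$ and unbounded dimension, $\Omega(n)$ queries can be necessary. Thus Theorem 1 cannot extend below $\gamma=1$. To our knowledge, no earlier work obtains a better bound from a geodesic margin above $1$.

Binary search on shortest paths is also the basis of the $S^2$ algorithm of Dasarathy et al. (2015), whose cost depends on the size of the boundary. For geodesically convex classes without a margin, Thiessen and Gärtner (2020, 2021) give bounds in terms of shortest path covers and, for two classes, of treewidth and hull number. Bressan et al. (2025) treat two classes that are closed under induced paths. Grippo et al. (2016) enumerate the convex $k$-partitions of a bipartite graph in polynomial time for fixed $k$.

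Two of our ideas have classical counterparts. Our shadows are a version, with margin, of the shadows of abstract convexity (Chepoi, 1994). The passage from long detours to large girth is the argument behind the greedy spanner (Althöfer et al., 1993), and encoding information on the edges of a high-girth graph is the usual lower bound for distance oracles (Thorup and Zwick, 2005). In those problems the graph being sparsified is given. Here its vertices are the unknown clusters.

## 3 Preliminaries and notation

Let $(X,d)$ be a finite semimetric space with $n$ points. The graph $G_X(\varepsilon)$ joins distinct points $x,y$ when $d(x,y)\le\varepsilon$. We write $d_G$ for the hop distance in a graph $G$. The following definition is that of Bressan et al. (2021a), without the restriction $\gamma\le1$.

**Definition 2.** A partition $(C_1,\dots,C_k)$ of $X$ is *$(\beta,\gamma)$-convex* if there is an $\varepsilon>0$ such that, with $G=G_X(\varepsilon)$, every cluster $C_i$ satisfies:

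1. *Connectedness:* $G[C_i]$ is connected.
2. *Local metric margin:* $d(x,y)>\beta\varepsilon$ whenever $x\in C_i$ and $y\notin C_i$.
3. *Geodesic margin:* for $x,y\in C_i$, every simple $x$–$y$ path in $G$ of length at most $(1+\gamma)d_G(x,y)$ is contained in $C_i$.

We call $\varepsilon$ the radius. Unless stated otherwise, an algorithm receives $(X,d)$, the parameters, and a seed $s_i\in C_i$ for each $i$. The query $\mathrm{SCQ}(x,y)$ returns $1$ if $x$ and $y$ share a cluster, and $0$ otherwise. A randomized algorithm must always respect its query budget and succeed with probability at least $2/3$ on every instance. We assume $k\ge2$ and $\beta<1$, since for $\beta=1$ the clusters are the components of $G$.

Throughout, $g=\gamma+2$. A *cut edge* of $C_i$ is an edge $(u,v)$ with *tail* $u\in C_i$ and *head* $v\notin C_i$.

We use $\mathrm{ex}(k,\theta)$ for all real $\theta\ge2$. It also bounds the size of a loopless multigraph with no cycle of length at most $\theta$, where two parallel edges count as a cycle of length $2$.

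The following facts serve only to interpret our bounds. Mantel's theorem gives $\mathrm{ex}(k,3)=\lfloor k^2/4\rfloor$. For integers $t\ge1$,
$$\tfrac12\,\mathrm{ex}(k,2t)\le\mathrm{ex}(k,2t+1)\le\mathrm{ex}(k,2t)=O(k^{1+1/t}),$$
by passing to a bipartite subgraph and by the Moore bound (Alon et al., 2002). The girth conjecture (Erdős, 1964) asserts that the last estimate is tight for every $t$. Classical constructions confirm it for $t=1,2,3,5$ (Reiman, 1958; Benson, 1966).

**Paper organization.** Section 4 develops the algorithm. Section 5 treats different radii, and Section 6 treats unknown and small margins. Section 7 states the lower bounds and deduces Theorem 1. All remaining proofs are in the appendices.

## 4 Exact recovery with a large margin

In this section $\gamma\ge1$, so $g\ge3$. We let $G=G_X(\varepsilon)$ and write $m$ for its number of edges. All distances are taken in $G$, and the local metric margin is never used.

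**Theorem 3.** *Given $G$, $\gamma$ and the seeds, Recover returns the clustering in time $O(k^4(n+m))$. Its number of SCQ queries is at most*
$$\mathrm{ex}(k,g)\lceil\log_2n\rceil+O\big(\mathrm{ex}(k,g)\log k+\mathrm{ex}(k,\tfrac45g)\big).$$

### 4.1 Shadows and rings

We first describe what one cut edge reveals. The *shadow* $\mathrm{Sh}(u,v)$ of an oriented edge is the set of nodes $z$ for which some simple path $u,v,\dots,z$ has length at most $(1+\gamma)d_G(u,z)$. It contains $v$. It can be computed by breadth-first search from $u$ in $G$ and from $v$ in $G-u$.

**Observation 4.**

*(a) The shadow of a cut edge of $C_i$ is disjoint from $C_i$.*

*(b) If $z\notin\mathrm{Sh}(u,v)$, then every walk from $u$ to $z$ that starts with $(u,v)$ and never returns to $u$ is longer than $(g-1)d_G(u,z)$.*

Part (a) is the geodesic margin. For (b), shorten the walk to a simple path with the same first edge.

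**Lemma 5.** *Let $p,u\in C_i$ and $a=d_G(p,u)$. Let $u,z_1,\dots,z_t$ be a simple path with $z_1\notin C_i$. Then*
$$d_G(p,z_t)\ge\min\{a+d_G(u,z_t),\;2a-t+1\}.$$
*In particular, $d_G(p,z_1)=a+1$.*

*Proof.* Take a shortest path from $z_t$ to $p$. If it contains $u$, its length is $a+d_G(u,z_t)$. Otherwise, append it to $u,z_1,\dots,z_t$. Since $p\notin\mathrm{Sh}(u,z_1)$, Observation 4(b) gives $t+d_G(p,z_t)>(g-1)a\ge2a$. The last claim is trivial for $a=0$, and follows from the case $t=1$ for $a\ge1$. ∎

Next, we describe how several cut edges constrain one another. A *ring* of size $h\ge2$ consists of $h$ distinct clusters in cyclic order and $h$ distinct edges of $G$, one joining each cluster to the next. In each cluster, join the two endpoints by a shortest path, called a *side*. A side lies in its cluster and may have length $0$. If the sides have lengths $\ell_1,\dots,\ell_h$, then the sides and edges form a simple cycle of length
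$$L=\sum_{j=1}^h(\ell_j+1).$$

**Lemma 6.** *In every ring, $\ell_j<L/g$ for all $j$. Consequently, the tails of any two edges from $C_i$ to the same cluster $C_{i'}\neq C_i$ are at distance at most $1$.*

*Proof.* The inequality is trivial if $\ell_j=0$. Otherwise, the rest of the cycle is a simple path that joins the ends of the side and leaves its cluster. Hence $L-\ell_j>(1+\gamma)\ell_j$.

Two distinct edges from $C_i$ to $C_{i'}$ form a ring of size $2$. Its longer side has length $\ell$ with $3\ell<L\le2\ell+2$, so $\ell\le1$. ∎

### 4.2 Recovering the clusters

For each $i$, the algorithm keeps a set $B_i$ of nodes known to lie outside $C_i$. The *region* $R_i$ is the set of nodes $z$ such that some shortest $s_i$–$z$ path of $G$ avoids $B_i$. It is recomputed whenever $B_i$ changes.

In each round, the algorithm picks a node, called a *target*, and learns its cluster. A node is *settled* in any of the following cases, each of which gives it a label:

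- It was the target of an earlier round. It keeps the label recorded then.
- It is adjacent to two earlier targets with the same label. It takes that label.
- It lies in exactly one region $R_i$. It takes the label $i$.

> **Algorithm 1: Recover$(G,\gamma,s_1,\dots,s_k)$**
>
> 1. Set $B_1=\dots=B_k=\emptyset$.
> 2. While there is an unsettled node $z$, take it as the target and do the following for each $i$ with $z\in R_i$:
>    - If $\mathrm{SCQ}(s_i,z)=1$, record the label $i$ for $z$.
>    - Otherwise, take a shortest $s_i$–$z$ path $\pi$ of $G$ that avoids $B_i$. Set $(u,v)=\mathrm{FindExit}(\pi)$ and add $\mathrm{Sh}(u,v)$ to $B_i$.
> 3. Return the labels.

By the geodesic margin, the nodes of $\pi$ in $C_i$ form a prefix of $\pi$. The subroutine FindExit, given in Section 4.3, returns the cut edge $(u,v)$ at the end of that prefix. We call each invocation a *search*, and we call $d_G(u,z)$ its *depth*.

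**Lemma 7.** *Recover terminates and returns the clustering. Outside FindExit, it makes at most two queries per search.*

*Proof.* Observation 4(a) gives $B_i\cap C_i=\emptyset$. Shortest paths from $s_i$ to nodes of $C_i$ stay in $C_i$, so $C_i\subseteq R_i$ at all times. Thus every target receives its true label, as does every node that lies in only one region.

If $z$ is adjacent to distinct $x,y\in C_i$, then the path $x,z,y$ has length $2\le(1+\gamma)d_G(x,y)$, so $z\in C_i$. All labels are therefore correct.

No node is a target twice, so the algorithm terminates. A round has one positive answer, and one negative answer per search. It has at least one search, because an unsettled node lies in at least two regions. ∎

The next lemma shows that there are few searches, and still fewer deep ones.

**Lemma 8.** *Recover makes at most $12\,\mathrm{ex}(k,\tfrac45g)$ searches. At most $4\,\mathrm{ex}(k,g)$ of them have depth at least $28$.*

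The proof is in Appendix A.1. Its idea is that a search from $s_i$ avoids the shadows of all edges found by earlier searches from $s_i$. If both edges of a ring at $C_i$ were found from $s_i$, this strengthens Lemma 6 at $C_i$ by one unit, and by two units if the searches are deep. Summing around the ring then rules out small rings.

### 4.3 Finding a cut edge

Lemma 8 already gives the right order of magnitude. To obtain the exact coefficient, we use the known cut edges to predict the next one.

For every edge found by an earlier search, and each of its two orientations $(p,q)$, list the nodes of $\pi$ that lie within distance $2k^2$ of $\mathrm{Sh}(p,q)$. Keep at most the first $4k^3$ nodes of each list, in the order of $\pi$. The nodes kept, together with $s_i$, are the *hints*. Computing them requires no queries and no knowledge of the clusters of $p$ and $q$. By Lemma 8, there are $O(k^5)$ hints.

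> **Algorithm 2: FindExit$(\pi)$**, where $\pi$ starts at $s_i$ and ends outside $C_i$
>
> 1. Going backwards, test up to $27$ nodes before the end of $\pi$. At the first one in $C_i$, return the edge that follows it.
> 2. Find the last hint in $C_i$ by binary search, and test its successor on $\pi$. If the successor is outside $C_i$, return that edge.
> 3. Find the cut edge by binary search on all of $\pi$.

Each test is one query against $s_i$. The output is clearly correct.

**Lemma 9.** *At most $\mathrm{ex}(k,g)$ searches reach Step 3.*

The proof is in Appendix A.2. By Lemma 6, a ring of size at most $g$ has nearly equal sides. Hence, a few steps beyond the edge that closes the ring, one enters the shadow of an earlier edge.

*Proof of Theorem 3.* Lemma 7 gives correctness. Step 1 and the queries outside FindExit cost $O(1)$ per search. Step 2 costs $O(\log k)$ and is reached only at depth at least $28$. Step 3 costs at most $\lceil\log_2n\rceil$. Lemmas 8 and 9 now give the query bound. For the running time, there are $O(k^2)$ searches and rounds, and each needs $O(k^2)$ linear-time graph traversals. ∎

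## 5 Extension to clusters with different radii

In the generalized model of Bressan et al. (2021a), each cluster $C_i$ has its own radius $\varepsilon_i$. Properties 1 and 2 of Definition 2 hold for $C_i$ with $\varepsilon=\varepsilon_i$. Property 3 holds for $C_i$ in $G_X(\varepsilon)$ for every $\varepsilon\le\varepsilon_i$, for all pairs joined by a path in that graph.

The algorithm may also ask $\mathrm{SEED}(S,i)$. This query returns an arbitrary point of $S\cap C_i$, or NIL if there is none. We assume that the radii are known.

**Theorem 10.** *Consider the generalized model with $\gamma\ge1$.*

*(a) The clustering can be recovered deterministically with $\binom k2\lceil\log_2n\rceil$ SCQ queries and $k(k-1)$ SEED queries.*

*(b) Any algorithm, even randomized, that uses at most $q$ SCQ queries and $q'$ SEED queries satisfies*
$$q+q'\log_2k\ge\binom k2\log_2n-O_{k,\gamma}(1).$$
*This holds already in metrics whose density dimension is bounded by an absolute constant.*

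So, as long as the number of SEED queries is $o(\log n)$, a larger margin leaves the coefficient unchanged. The reason is that a cluster need not satisfy the margin above its own radius. It can therefore supply the long side of a small ring. The proof is in Appendix C.

## 6 Unknown margins and small margins

We return to a common radius.

**Proposition 11.** *If it is known only that $\gamma\ge1$, then $\mathrm{ex}(k,\gamma+2)\lceil\log_2n\rceil+O(k^2\log k)$ SCQ queries suffice.*

*Proof.* Run Recover with margin $1$, but collect hints from the shadows for all margins $1,\dots,k$. There are $O(k^2)$ searches, each with $O(k^6)$ hints. The proof of Lemma 9 does not use the sets $B_i$, so it applies with the valid margin $\gamma'=\min\{\lfloor\gamma\rfloor,k\}$. Finally, $\mathrm{ex}(k,\gamma'+2)=\mathrm{ex}(k,\gamma+2)$. ∎

For $\gamma<1$ we use the ClusterSeparator routine of Bressan et al. (2021a, Section 4.2). Suppose $d$ is a metric and an edge between $C_i$ and $C_j$ is given. The routine returns a partition $(S_i,S_j)$ of $X$ with $C_i\subseteq S_i$ and $C_j\subseteq S_j$, using $O((2/\beta\gamma)^{\mathrm{dens}(X)})$ queries. Here $2^{\mathrm{dens}(X)}$ is the largest number of points at pairwise distance above $r/2$ in a ball of radius $r$, over all balls.

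**Proposition 12.** *If $d$ is a metric and $\gamma<1$, then $\binom k2\lceil\log_2n\rceil+O\big(k^3+k^2(2/\beta\gamma)^{\mathrm{dens}(X)}\big)$ SCQ queries suffice.*

*Proof.* Run Recover with plain binary search and without the second settling rule. After finding $(u,v)$, identify the cluster $C_j$ of $v$ with at most $k$ queries, and call ClusterSeparator. In place of the shadow update, add $S_j$ to $B_i$ and $S_i$ to $B_j$. Correctness follows as in Lemma 7. No later search finds an edge between $C_i$ and $C_j$, so there are at most $\binom k2$ searches. ∎

## 7 Lower bounds

The two terms of Theorem 1 come from different instances. The first hides one cut on each edge of a subdivided high-girth graph. The second hides a single relabeled point among stars joined to cliques. Both proofs are in Appendix B.

**Theorem 13 (The coefficient).** *For every $\gamma>0$, any algorithm, even randomized, needs $\mathrm{ex}(k,g)\big(\log_2(\delta n)-O(\log k)\big)$ SCQ queries on instances with at most $n$ points. This holds for $X\subset\mathbb R^3$ with the Euclidean distance.*

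**Theorem 14 (The additive term).** *For every $\gamma\ge1$, any algorithm, even randomized, needs $\frac1{12}\mathrm{ex}(k,\tfrac45g)$ SCQ queries on metric instances with at most $k^2$ points.*

Theorems 3 and 13 give the first part of Theorem 1. For $c$ large enough and $n\ge(k/\delta)^c$, the bound of Theorem 13 is at least $\frac12\mathrm{ex}(k,g)\log_2n$, and Theorem 14 applies. Together with Theorem 3, this gives the second part.

For $\gamma<1$ we have $\mathrm{ex}(k,g)=\binom k2$, so Theorem 13 also matches the coefficient in Proposition 12.

## Appendix A. Supplementary material for Section 4

We regard a search that finds an edge from $C_i$ to $C_j$ as an arc from $i$ to $j$. A set of searches is then a loopless multigraph on $[k]$. When speaking of its cycles, we ignore directions.

### A.1 Proof of Lemma 8

**Reduction to alternating rings.** Let $A$ be any set of searches. Declare each cluster a *source* or a *sink*, independently and uniformly at random. For some outcome, the set $A'$ of searches of $A$ that go from a source to a sink has size at least $|A|/4$.

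The searches of $A'$ find distinct edges. Indeed, a repeated edge would be found twice from the same source $C_i$, but its head belongs to $B_i$ after the first time. Hence every cycle of $A'$ is a ring in which sources and sinks alternate. If all these rings have size greater than $\theta\ge2$, then
$$|A|\le4\,\mathrm{ex}(k,\theta).\tag{1}$$

**The inequality at a source.** Fix such a ring, of size $h$ and length $L$, and a source $C_i$ on it. Let $(p,q)$ and $(u,v)$ be the two edges of the ring at $C_i$, found in this order. Let $a=d_G(p,u)$ be the length of the side in $C_i$.

The path of the later search ends with $u,z_1,\dots,z_\tau$, where $z_1=v$ and $\tau$ is the depth. For $1\le t\le\tau$, we have $z_t\notin C_i$ and $d_G(u,z_t)=t$. Also $z_t\notin\mathrm{Sh}(p,q)$, because the path avoids $B_i$.

Walk from $p$ through $q$ around the ring to $v$, and then on to $z_t$. This takes $(L-a-1)+(t-1)$ steps and never returns to $C_i$. By Observation 4(b),
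$$L-a+t-2>(g-1)\,d_G(p,z_t)\qquad(1\le t\le\tau).\tag{2}$$
For $t=1$, Lemma 5 gives $d_G(p,z_1)=a+1$, and so
$$a+1<L/g.\tag{3}$$

**Deep searches.** Let $A$ be the set of searches of depth at least $28$. We claim that every source satisfies $a+2<L/g$.

If $a\ge7$, take $t=4$. Lemma 5 gives $d_G(p,z_4)\ge\min\{a+4,2a-3\}=a+4$. By (2),
$$L>a-2+(g-1)(a+4)=g(a+2)+2(g-3).$$
If $a\le6$, take $t=4a+4\le28$. Then $d_G(p,z_t)\ge t-a=3a+4$. By (2),
$$L>(g-2)(3a+4)+2=g(a+2)+(g-3)(2a+2).$$
Since $g\ge3$, the claim holds in both cases.

The ring has as many sources as sinks. Using the claim at the sources and Lemma 6 at the sinks,
$$L=\sum_{\text{sources}}(\ell_j+2)+\sum_{\text{sinks}}\ell_j<\frac{hL}{g}.$$
Thus $h>g$, and (1) gives $|A|\le4\,\mathrm{ex}(k,g)$.

**All searches.** A target is unsettled when chosen, so it is adjacent to at most one earlier target of its own cluster. We can therefore color the targets greedily with two colors so that adjacent targets in the same cluster have different colors.

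Split the searches into three classes: those of depth at least $2$, and those of depth $1$ according to the color of the target. Let $A$ be one class. By (1), it suffices to prove $h>\frac45g$ for each alternating ring.

Suppose first that $L\ge2g$. By (3) and Lemma 6,
$$L=\sum_{\text{sources}}(\ell_j+1)+\sum_{\text{sinks}}\ell_j+\frac h2<\frac{hL}{g}+\frac h2\le\frac54\cdot\frac{hL}{g},$$
so $h>\frac45g$.

Now suppose that $L<2g$. By (3), every side in a source has length $0$. By Lemma 6, every side in a sink has length at most $1$. Hence $L\le\frac32h$. There are two cases.

- *The searches have depth at least $2$.* Then (2), with $a=0$ and $t=2$, gives $L>2(g-1)$. So $h>\frac43(g-1)\ge\frac45g$.
- *The searches have depth $1$.* Then the head of each edge is the target of its search. The ends of a side in a sink are targets with the same cluster and color, so they are not adjacent. Every side thus has length $0$, and (3) gives $h=L>g$.

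Each of the three classes therefore has at most $4\,\mathrm{ex}(k,\frac45g)$ searches. ∎

### A.2 Proof of Lemma 9

Put $r=2k^2$. Consider a search along a shortest path $\pi$ from $s_i$, with cut edge $(u,v)$.

**Claim 1.** *If $u$ is within distance $r$ of $\mathrm{Sh}(p,q)$, where $(p,q)$ is a cut edge of $C_i$ found earlier in either orientation, then $u$ is a hint.*

Let $N$ be the set of nodes of $\pi\cap C_i$ within distance $r$ of $X\setminus C_i$. Each node of $N$ is within distance $r-1$ of the tail of an edge from $C_i$ to some other cluster $C_j$. By Lemma 6, two nodes associated with the same $j$ are within distance $2r-1$ of each other. Since $\pi$ is a shortest path, there are at most $2r$ nodes for each $j$. Hence $|N|\le2r(k-1)<4k^3$.

The shadow $\mathrm{Sh}(p,q)$ is disjoint from $C_i$, and all nodes of $\pi$ up to $u$ lie in $C_i$. So every node up to $u$ in the list for $(p,q)$ belongs to $N$. Thus $u$ is among the first $4k^3$ nodes of that list, which proves the claim.

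**Claim 2.** *If the search closes a cycle of length $h\le g$ with earlier searches, then $u$ is a hint.*

If the edge $\{u,v\}$ was itself found earlier, apply Claim 1 with $(p,q)=(u,v)$. Otherwise the cycle is a ring, and $h\le k$. Let $(p,q)$ be its other edge at $C_i$, oriented so that $p\in C_i$, and let $a=d_G(p,u)$.

If $a<r$, then $u$ is within distance $r$ of $q\in\mathrm{Sh}(p,q)$, and Claim 1 applies. So assume $a\ge r\ge2h^2$.

Let $\ell$ be the length of the longest side. Lemma 6 gives $L>g\ell\ge h\ell$, that is,
$$\sum_j(\ell-\ell_j)<h.$$
Any two sides therefore differ in length by at most $h-1$. It follows that $L\le h(a+h)$, and that the side starting at $v$ has length at least $a-h+1\ge h^2$.

Let $z$ be the node reached from $u$ after $h^2$ steps along the cycle, starting with $(u,v)$. It lies on the side starting at $v$. Since $a\ge h^2$, Lemma 5 gives $d_G(p,z)\ge a$. The part of the cycle from $p$ through $q$ to $z$ is a simple path of length
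$$L-a-h^2\le(h-1)a\le(1+\gamma)\,d_G(p,z).$$
Thus $z\in\mathrm{Sh}(p,q)$. As $d_G(u,z)\le h^2\le r$, Claim 1 applies. This proves Claim 2.

Whenever $u$ is a hint, the search ends in Step 1 or Step 2. Hence the searches that reach Step 3 contain no cycle of length at most $g$: the latest search on such a cycle would contradict Claim 2. There are therefore at most $\mathrm{ex}(k,g)$ of them. ∎

## Appendix B. Supplementary material for Section 7

### B.1 Proof of Theorem 13

**Hubs and wires.** Let $F$ be a graph on $[k]$ with edges $e_1,\dots,e_f$, and give each edge $e_t$ an integer height $H_t\ge2$. *Hub* $i$ is the set of lattice points $(x,2i,0)$ with $1\le x\le2f$. The *wire* of $e_t=\{i,j\}$ is the set of lattice points on the polygonal line
$$(2t,2i,0)\to(2t,2i,H_t)\to(2t,2j,H_t)\to(2t,2j,0).$$

Let $X\subset\mathbb Z^3$ be the union of the hubs and wires. Consecutive points of a hub or wire are at distance $1$. All other pairs are at distance at least $\sqrt2$. In $G_X(1)$, each hub is a path of length less than $k^2$, and the wire of $e_t$ has length between $2H_t$ and $2H_t+2k$. Every cycle of $G_X(1)$ contains the wires of some cycle of $F$.

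Deleting one edge from every wire leaves $k$ trees. Each consists of a hub and some pieces of wire, which we call *legs*. We take these trees as clusters, with a fixed seed in each hub.

**Observation 15.** *Suppose that $C$ induces a tree of diameter at most $D$ in a graph whose cycles are all longer than $gD$. Then $C$ satisfies the geodesic margin.*

Indeed, take a simple path between two nodes of $C$ that leaves $C$. Its union with the tree path contains a cycle, so its length exceeds $gD-D=(1+\gamma)D$.

**The instances.** Let $F$ have $f=\mathrm{ex}(k,g)$ edges and no cycle of length at most $g$. For an integer $w\ge1$, give every wire the height
$$H=\lceil k(w+2k^2)/\delta\rceil.$$
On the wire of $\{i,j\}$ with $i<j$, let the leg at hub $i$ have any length in $\{H-w+1,\dots,H\}$. This gives $w^f$ clusterings. Every leg has length at most $H+w+2k$, so every cluster has diameter at most $D=2(H+w+2k^2)$.

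If $F$ is a forest, then so is $G_X(1)$. Otherwise $g<k$, and every cycle of $F$ has length at least $\lfloor g\rfloor+1=g+\delta$. Every cycle of $G_X(1)$ then has length at least
$$2H(g+\delta)\ge2Hg+2k(w+2k^2)>gD.$$
In both cases Observation 15 applies. Connectedness and the local metric margin are immediate. So all $w^f$ clusterings are $(\beta,\gamma)$-convex, with radius $1$ and the same seeds.

A deterministic algorithm making $q$ queries has at most $2^q$ outputs. By averaging over the random bits, success probability $2/3$ requires $2^q\ge\frac23w^f$.

Finally, $|X|\le c_0k^5w/\delta$ for an absolute constant $c_0$. Take $w=\lfloor\delta n/(c_0k^5)\rfloor$. If $w\ge1$, we obtain the stated bound. If $w=0$, the bound is vacuous. ∎

### B.2 Proof of Theorem 14

**The instances.** Take an extremal graph for $\mathrm{ex}(k,\frac45g)$. It has a spanning bipartite subgraph $F$, with parts $I$ and $J$, that has $f\ge\frac12\mathrm{ex}(k,\frac45g)$ edges.

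Build a graph $G$ from the seeds $s_1,\dots,s_k$ as follows. For every edge $e=\{i,j\}$ of $F$, with $i\in I$ and $j\in J$, add two nodes $x_e,y_e$ and the path $s_i,x_e,y_e$. We call this path a *connector*. For each $j\in J$, make $\{s_j\}\cup\{y_e:j\in e\}$ a clique. There are $k+2f\le k^2$ nodes. Put adjacent nodes at distance $1$ and all other pairs at distance $2$. This is a metric with $G_X(1)=G$.

In the base clustering $\mathcal C$, the clusters are the stars $\{s_i\}\cup\{x_e:i\in e\}$ for $i\in I$, and the cliques for $j\in J$. The clustering $\mathcal C^e$ is obtained from $\mathcal C$ by moving $x_e$ to the cluster of $y_e$. In all these clusterings, every cluster induces a connected graph of diameter at most $2$, and the local metric margin holds.

**The geodesic margin.** Consider a simple cycle of $G$ that is not contained in one of the cliques. It uses some number $b\ge1$ of whole connectors. The corresponding edges form a closed trail in $F$, so $b>\frac45g$.

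At each of the $b$ corresponding nodes $y_e$, the cycle continues along a clique edge. One clique edge serves at most two such nodes. The cycle therefore has length at least
$$2b+\frac b2>2g.$$

Now take a simple path between two nodes $x,y$ of a cluster $C$ that leaves $C$. It has a subpath with distinct ends in $C$ and nonempty interior outside $C$. Close this subpath with at most two edges inside $C$. The resulting cycle meets two clusters, so it is not contained in one of the cliques. Hence the path is longer than $2g-2\ge(1+\gamma)d_G(x,y)$. All the clusterings are thus $(\beta,\gamma)$-convex.

**The query bound.** A query distinguishes $\mathcal C^e$ from $\mathcal C$ only if it involves $x_e$. Run an algorithm with budget $q$ on $\mathcal C$. For some $e$, it queries $x_e$ with probability at most $2q/f$. On $\mathcal C^e$, it then outputs $\mathcal C$ with probability at least $\frac23-2q/f$. This must be at most $\frac13$, so $q\ge f/6$. ∎

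## Appendix C. Supplementary material for Section 5

### C.1 Proof of Theorem 10(a)

As in Bressan et al. (2021a), we recover the clusters in order of radius. Assume $\varepsilon_1\le\dots\le\varepsilon_k$, and suppose that $C_1,\dots,C_{i-1}$ are known.

Let $G$ be the component of $s_i$ in $G_X(\varepsilon_i)$. For each $j\ge i$, the set $C_j\cap V(G)$ satisfies the geodesic margin in $G$. Lemma 5 uses the margin of only one cluster, so it applies to each of these sets.

Start with $B_i=C_1\cup\dots\cup C_{i-1}$, and define $R_i$ as in Section 4.2. For each $j>i$ in turn, repeat the following until $\mathrm{SEED}(R_i,j)$ returns NIL:

1. Take a shortest path from $s_i$ to the returned point that avoids $B_i$, and find its cut edge $(u,v)$ of $C_i$ by binary search.
2. Add to $B_i$ every node $x$ with $d_G(x,v)<d_G(x,u)$.

The head $v$ lies in some $C_l$ with $l>i$. Apply Lemma 5 to both orientations of the edge. It shows that the added set contains $C_l\cap V(G)$ and is disjoint from $C_i$. Hence $C_i\subseteq R_i$ throughout, and each $l>i$ occurs at most once.

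Since $R_i$ only shrinks, every NIL answer stays valid, and at the end $R_i=C_i$. The stage uses at most $k-i$ binary searches and $2(k-i)$ SEED queries. Summing over $i$ proves the claim. ∎

### C.2 Proof of Theorem 10(b)

**The instances.** We use the hubs and wires of Appendix B.1 with $F=K_k$. Let $w\ge k^2$ be an integer, and put $H^{(i)}=\lceil4g\rceil^{k-i}w$ for $i\in[k]$. The wire of $\{i,j\}$, with $i<j$, has *level* $i$ and height $H^{(i)}$.

Choose
$$1=\varepsilon_1<\dots<\varepsilon_{k-1}=\varepsilon_k<\min\{\sqrt2,1/\beta\}.$$
Set the distance between consecutive points of each level-$i$ wire to $\varepsilon_i$, and leave all other distances Euclidean. No distance decreases, every distance is at least $1$, and every modified distance is below $2$. So the triangle inequality still holds. The metric is within a factor $\sqrt2$ of the Euclidean one, and hence has bounded density dimension.

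On the wire of $\{i,j\}$ with $i<j$, let the leg at hub $j$ have any length in $\{1,\dots,w\}$. This gives $w^{\binom k2}$ clusterings of $O_{k,\gamma}(w)$ points, all with the same seeds and radii.

**Convexity.** The legs of $C_i$ lie on wires of level at most $i$, so $C_i$ induces a tree in $G_X(\varepsilon_i)$. Its diameter is at most $2(2H^{(i)}+2k)+k^2\le7H^{(i)}$. The local metric margin holds because $\beta\varepsilon_i<1$.

Let $\varepsilon\le\varepsilon_i$. The nodes of $C_i$ that are not isolated in $G_X(\varepsilon)$, if any, induce a subtree of this tree. The graph $G_X(\varepsilon)$ has no wire edges of level above $i$, and the edges of $K_k$ of level $i$ form a star. Therefore every cycle of $G_X(\varepsilon)$ contains a wire of level below $i$. Its length is at least $2H^{(i-1)}\ge8gH^{(i)}$. For $i=1$ there are no cycles at all. Observation 15 now gives the geodesic margin.

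**The query bound.** The oracle answers $\mathrm{SEED}(S,i)$ as follows. If $S$ meets hub $i$, it returns a fixed point of the intersection. Otherwise, on each of the $k-1$ wires at hub $i$, it considers the first point of $S$ starting from that hub, if there is one. It returns the first of these candidates that lies in $C_i$, or NIL if none does. This is valid because $C_i$ meets each of these wires in an initial segment.

Every SEED query thus has at most $k$ possible answers. By induction on the budgets, a deterministic algorithm has at most $2^qk^{q'}$ outputs. Success probability $2/3$ therefore requires
$$2^qk^{q'}\ge\tfrac23\,w^{\binom k2}.$$
For large $n$ we may take $w=\Omega_{k,\gamma}(n)$, which proves the bound. For smaller $n$ it is vacuous. ∎
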